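# Sign component decomposition is tractable up to the identifiability threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sums of outer products of sign vectors arise as Hebbian weight matrices, as covariances of binary factors, and as the quadratic forms computed by binarized networks. Polynomial-time recovery of the sign vectors from such an $n\times n$ matrix was known for at most about $\sqrt{2n}$ components, although a dimension count allows about $n^2/2$. We close this gap for generic weights. For every fixed $\varepsilon>0$, we prove that $(1-\varepsilon)n^2/2$ random sign components can be recovered exactly in polynomial time from a single matrix given to polynomially many bits. The constant $1/2$ is optimal. The main step finds the rank-one matrices in the span of the outer products, and it does not involve the weights. It therefore also decomposes fourth-order tensors with the same number of random sign components and arbitrary nonzero weights.

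## 1 Introduction

Binary factors are a basic model for discrete structure in data. In many settings they are seen only through a matrix

$$A=\sum_{i=1}^r\tau_i\,s_is_i^\top,\qquad s_i\in\{\pm1\}^n,\quad \tau_i>0. \tag{1}$$

The $s_i$ may be stored patterns, overlapping partitions, or the weights of hidden neurons. With real factors, such a decomposition is determined only up to a rotation. Discreteness can remove the rotation, but finding the discrete factors is then a computational problem.

Kueng and Tropp [1] called (1) a *sign component decomposition*. They computed it in polynomial time when the all-ones vector and the entrywise products $s_i\circ s_j$, $i<j$, are linearly independent. This condition, Schur independence, forces $r\le(1+\sqrt{8n-7})/2$. To our knowledge, it has remained open whether random components can be recovered efficiently at any polynomially larger rank.

In this article, we answer this question for almost all weights. We recover **every** linearly independent family of sign vectors, and **almost every** family of up to $(1-\varepsilon)n^2/2$ sign vectors. Above $\binom n2+1$ components, the decomposition is never unique.

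The algorithm first computes the span of the matrices $s_is_i^\top$ and then finds the rank-one matrices in this span. The difficulty lies in the second step. Near the threshold, the span fills almost the whole space of symmetric matrices, and the usual linearization has fewer equations than unknowns. We show that linearization in higher degrees succeeds, and that all vector spaces it needs have polynomial dimension.

## 2 Related work

**Factorization with binary components.** Slawski, Hein and Lutsik [2] recover a binary factor in time exponential in the rank. The semidefinite method of [1] is polynomial and allows all positive weights, but it needs $r=O(\sqrt n)$. Schur independence implies linear independence, so our result covers all their component families, for almost all weights. For equal weights and rank proportional to $n$, statistical physics suggests that factorization is hard [3]. We do not solve the equal-weight case.

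**Rank-one matrices in a subspace.** FOOBI [4] linearizes the $2\times2$ minors in degree two. Johnston, Lovitz and Vijayaraghavan [5] proved that this method handles a constant fraction of the maximal dimension for generic components. Dastidar, Weicht and Wein [6] improved the constant for rectangular matrices. A symmetric matrix has only $n^2(n^2-1)/12$ independent minors, so the method cannot pass $r\approx n^2/\sqrt6$. Robust algorithms for random fourth-order tensors reach rank $n^2$ up to logarithmic factors [7]. The subspace power method [8] targets the full range, but has no polynomial-time guarantee there. Higher degrees have been studied for generic subspaces without planted solutions [9] and for ideals of generic points [10]. Statements about generic components do not apply to the finite set $\{\pm1\}^n$.

**Lattices and linearization.** Our first step is the orthogonal lattice technique of Nguyen and Stern [11]. Its use on high-precision data parallels [12]. Our second step is a form of extended linearization [13], computed one degree at a time as in normal form methods [14]. Our contribution is its analysis. One lemma is an analytic counterpart of Green's hyperplane restriction theorem [15], and uses the entropy argument behind the quantum Loomis–Whitney inequality [16].

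## 3 Problem formulation

**Components and weights:** Let $S\in\{\pm1\}^{n\times r}$ have columns $s_1,\dots,s_r$. The components are *random* if the entries of $S$ are independent uniform signs. We scale the weights so that $\tau\in(0,1]^r$.

**Observations:** The learner receives the entries of $A$ to polynomially many bits. It must return the components up to order and sign, together with their weights. It does not know $r$. Running times count bit operations.

**Component span:** We write $U=\operatorname{span}\{s_is_i^\top\}$.

**Rank-one equations:** For $a,b,c,d\in\mathbb R^r$, define the following polynomials in $\alpha=(\alpha_1,\dots,\alpha_r)$:

$$X_{ab}=\sum_i a_ib_i\alpha_i,\qquad M_{abcd}=X_{ab}X_{cd}-X_{ac}X_{bd}.$$

When $a,b,c,d$ are rows of $S$, these are the entries and the $2\times2$ minors of $\sum_i\alpha_is_is_i^\top$. For a collection $C$ of rows, let $I(C)$ be the ideal generated by all $M_{abcd}$ with $a,b,c,d\in C$. Its Hilbert function is

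$$h_C(j)=\dim\big(\mathbb R[\alpha]/I(C)\big)_j ,$$

where the subscript denotes the homogeneous part of degree $j$. Adding rows can only decrease $h_C$. We write $h_S$ when all rows are used.

## 4 Theoretical results

We first note the limit of identifiability. Sign outer products have a constant diagonal, so they lie in a space of dimension $\binom n2+1$. If $r$ exceeds this number, Carathéodory's theorem gives a decomposition of $A$ with fewer components.

Next, a single matrix determines the component span. Let $f$ be a linear form with integer coefficients. Then

$$f(A)=\sum_i\tau_if(s_is_i^\top),\qquad f(s_is_i^\top)\in\mathbb Z. \tag{2}$$

If the weights are linearly independent over $\mathbb Q$, then $f(A)=0$ exactly when $f$ vanishes on $U$. Lemma 1 in Appendix A.1 turns this observation into a finite-precision algorithm.

It remains to find the sign vectors $x$ with $xx^\top\in U$. Lemma 2 does so in time polynomial in the input length and in $\max_{j\le n+1}h_S(j)$. Our main result bounds this quantity.

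**Theorem 1.** *Fix $\varepsilon\in(0,1)$. There is an integer $k=O(\varepsilon^{-9})$ such that $r\le(1-\varepsilon)n^2/2$ random components satisfy the following with probability $1-o(1)$ as $n\to\infty$.*

1. *The matrices $s_is_i^\top$ are linearly independent.*
2. *$h_S(j)\le(r+1)^{2k}(j+1)^{2k}$ for all $j$.*
3. *The only sign vectors $x$ with $xx^\top\in U$ are the $\pm s_i$.*

*Hence a randomized algorithm recovers the components from any rational basis of $U$, in time $n^{O(k)}$ times a polynomial in the input length.*

The proof, in Appendix A.2, reveals the rows of $S$ in stages. The first $(1-\varepsilon/4)n$ rows make the outer products independent and give $h_C(k)^{1/k}=O(n^2/k^2)$. Each further row lowers $h_C(k)^{1/k}$ by $\Omega(\varepsilon^8n/k)$ in expectation, until it is polynomially smaller than $n^2$. For large $k$, this takes only a small fraction of the rows. Another $o(n)$ rows then control all degrees at once.

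**Theorem 2.** *Suppose that the components have properties 1–3. This holds with $k=1$ whenever $s_1,\dots,s_r$ are linearly independent.*

*(a) For almost every $\tau$, (1) is the only sign component decomposition of $A$ with at most $r$ terms, up to order and signs.*

*(b) For all $\tau$ outside a set of Lebesgue measure at most $2^{-n^4}$, a randomized algorithm given $O(n^4\log n)$ bits of each entry of $A$ returns the components exactly and the weights to accuracy $2^{-n^4}$. It runs in time $n^{O(k)}$ and fails with probability at most $2^{-n}$.*

The proof is in Appendix A.3. The exceptional set is small enough for a smoothed guarantee. Weights drawn independently and uniformly from arbitrary subintervals of $(0,1]$ of length $2^{-n}$ avoid it with probability $1-o(1)$.

## 5 Consequences for learning

In this section, there are $r\le(1-\varepsilon)n^2/2$ random components.

**Binarized quadratic networks.** The network $g(x)=\sum_i\tau_i\langle s_i,x\rangle^2$ equals $x^\top Ax$. Its values at $e_1$ and at the vectors $e_p+e_q$ determine $A$. With smoothed output weights, all hidden neurons can thus be recovered from $\binom n2+1$ high-precision evaluations.

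**Source separation from the covariance.** If uncorrelated sources with variances $\tau_i$ are mixed by $S$, the covariance of the mixture is $A$. Theorem 2 recovers the overcomplete mixing matrix from this population covariance. The sources may be Gaussian.

**Fourth-order tensors.** Consider $\sum_i\tau_is_i^{\otimes4}$ with arbitrary nonzero rational weights, which may all be equal. By property 1, its $n^2\times n^2$ flattening has column space $U$. Theorem 1 therefore decomposes the tensor in polynomial time, without lattice reduction.

## 6 Discussion

For random sign components and generic weights, efficient recovery and uniqueness have the same threshold, $(1+o(1))n^2/2$. The exponent of the running time depends on $\varepsilon$, and we have not tried to optimize it.

These are results about nearly noiseless data. Theorem 2 tolerates only exponentially small errors, so it gives no polynomial sample bound for an empirical covariance. Two questions remain open. One is whether Theorem 1 has a version that is robust to inverse-polynomial noise. The other is whether a single matrix with equal weights can be decomposed at ranks far above $\sqrt n$.

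## References

[1] R. Kueng, J. Tropp. Binary component decomposition Part I: The positive-semidefinite case. *SIAM J. Math. Data Sci.*, 2021.

[2] M. Slawski, M. Hein, P. Lutsik. Matrix factorization with binary components. *NeurIPS*, 2013.

[3] J. Barbier, F. Camilli, J. Ko, K. Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv, 2024.

[4] L. De Lathauwer, J. Castaing, J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 2007.

[5] N. Johnston, B. Lovitz, A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *FOCS*, 2023.

[6] J. Dastidar, T. Weicht, A. Wein. Improving the threshold for finding rank-1 matrices in a subspace. arXiv, 2025.

[7] S. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. *COLT*, 2019.

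[8] J. Kileel, J. Pereira. Subspace power method for symmetric tensor decomposition. arXiv, 2019.

[9] H. Derksen, N. Johnston, B. Lovitz. X-arability of mixed quantum states. arXiv, 2024.

[10] F. Gesmundo, L. Kayser, S. Telen. Hilbert functions of chopped ideals. arXiv, 2023.

[11] P. Nguyen, J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. *CRYPTO*, 1999.

[12] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

[13] N. Courtois, A. Klimov, J. Patarin, A. Shamir. Efficient algorithms for solving overdefined systems of multivariate polynomial equations. *EUROCRYPT*, 2000.

[14] B. Mourrain. A new criterion for normal form algorithms. *AAECC*, 1999.

[15] M. Green. Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. In *Algebraic Curves and Projective Geometry*, 1989.

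[16] M. Berta, D. Sutter, M. Walter. Quantum Brascamp–Lieb dualities. *Comm. Math. Phys.*, 2023.

[17] A. Lenstra, H. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.

[18] J. Bryson, R. Vershynin, H. Zhao. Marchenko–Pastur law with relaxed independence conditions. *Random Matrices Theory Appl.*, 2021.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[21] E. Lieb, M. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 1973.

[22] Z. Dvir, S. Kopparty, S. Saraf, M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.*, 2013.

## A Technical appendices

### A.1 Derivations for Section 4

**Lemma 1.** *Fix any $S$. For all $\tau$ outside a set of measure at most $2^{-n^4}$, the space $U$ can be computed in polynomial time from $O(n^4\log n)$ bits of each entry of $A$.*

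*Proof.* Identify symmetric matrices with their upper triangles in $\mathbb R^D$, where $D=n(n+1)/2$. Let $J$ be the set of integer vectors orthogonal to $U$. Put

$$L=(2D)^D,\qquad K=2^{n^4+2}L(2L+1)^D.$$

Then $\log K=O(n^4\log n)$. Given a rational $\tilde A$ with $\|\tilde A-A\|\le1/K$, compute an LLL-reduced basis of the lattice $\{(f,Kf\cdot\tilde A):f\in\mathbb Z^D\}$. Keep the basis vectors of length at most $L$.

By Cramer's rule, $J$ contains $D-\dim U$ independent vectors of length at most $D^D$. Their lattice vectors have length at most $2D^D$. If a lattice of rank $D$ has $t$ independent vectors of length at most $\ell$, then the first $t$ vectors of a reduced basis have length at most $2^{(D-1)/2}\ell$ [17, Proposition 1.12]. Hence we keep at least $D-\dim U$ vectors.

Every kept vector has $\|f\|\le L$ and $|f\cdot A|\le2L/K$. If $f\notin J$, some integer coefficient in (2) is nonzero. The second inequality then holds on a set of $\tau$ of measure at most $4L/K$. A union bound over at most $(2L+1)^D$ vectors $f$ gives measure at most $2^{-n^4}$. Outside this set, the kept $f$ form a basis of $U^\perp$. ∎

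**Lemma 2.** *Let $n\ge2$, and suppose that the $s_is_i^\top$ are independent. There are exactly $h_S(n)$ pairs $\pm x$ of sign vectors with $xx^\top\in U$. Given a rational basis of $U$, they can be listed, with failure probability at most $2^{-n}$, in time polynomial in the input length and $\max_{j\le n+1}h_S(j)$.*

*Proof.* Compute an integer basis of the linear forms vanishing on $U$. Let $R$ be the polynomial ring in the entries $x_{pq}$ of a symmetric matrix, modulo these forms, the differences $x_{pp}-x_{11}$, and all $2\times2$ minors. Over $\mathbb Q$, we have $\dim R_j=h_S(j)$.

To control bit lengths, we work modulo a random prime with polynomially many bits. For $j\le n+1$, the matrix of relations in degree $j$ has $e^{O(n\log n)}$ columns and entries of polynomial length. The number of prime factors of a maximal nonzero minor is at most $e^{O(n\log n)}$ times a polynomial in the input length. A sufficiently long random prime therefore preserves all these dimensions with the required probability. We also take the prime larger than the absolute value of every basis form at every sign outer product. Then the set $Z$ of sign solutions is unchanged.

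Compute $R_0,R_1,R_2$ and their multiplication maps directly. The relations are generated in degree at most two, so for $j\ge2$,

$$R_{j+1}=(R_1\otimes R_j)\big/\operatorname{span}\{\ell\otimes\ell'g-\ell'\otimes\ell g:\ \ell,\ell'\in R_1,\ g\in R_{j-1}\}.$$

Linear algebra now gives all spaces and multiplication maps up to degree $n+1$ within the stated time.

We next identify these spaces. The minors allow us to re-pair the indices of a monomial, and every $x_{pp}$ equals $x_{11}$. Modulo these two types of relations, a monomial of degree $j$ depends only on the set of indices that occur an odd number of times. The substitution $x_{pq}\mapsto x_px_q$ thus identifies degree $j$ with the even multilinear polynomials of degree at most $2j$ on $\{\pm1\}^n$.

For $j\ge n$, degrees $j-1$ and $j$ both consist of all even functions. The remaining linear relations generate exactly the even functions that vanish on $Z$. Hence $R_n$ and $R_{n+1}$ are both the space of functions on $Z/\pm$, which proves the count.

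Multiplication by $x_{11}$ is an isomorphism $R_n\to R_{n+1}$. The operators $x_{11}^{-1}x_{1q}$ on $R_n$ are commuting involutions that multiply by $x_1x_q$. Splitting their eigenspaces successively lists the vectors $x\in Z$ with $x_1=1$. ∎

### A.2 Proof of Theorem 1

We first prove four intermediate lemmas. Throughout, $\varepsilon$ and $k\ge2$ are fixed and $n$ is large. Asymptotic notation in $n$ may depend on $\varepsilon$ and $k$.

Call the first $m=\lceil(1-\varepsilon/4)n\rceil$ rows of $S$ the *base rows*. Let $u_i\in\{\pm1\}^m$ be the restriction of $s_i$ to these rows. Put $N=\binom m2$, so that $\gamma=r/N\le1-\varepsilon/2$. Let $v_i=(u_{ip}u_{iq})_{p<q}\in\{\pm1\}^N$, and let $\Gamma$ be the Gram matrix of the $v_i$. Then

$$\langle u_i,u_j\rangle^2=m+2\Gamma_{ij}. \tag{3}$$

Set $\mu=\varepsilon^2/20$ and $\kappa=1/200$.

The first lemma is a quantitative form of the Marchenko–Pastur law for this model [18], proved by the standard resolvent argument.

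**Lemma 3.** *With probability $1-o(1)$, the matrix $\Gamma$ is invertible, $\|\Gamma\|\le N\log N$, and $\operatorname{span}\{u_i\otimes u_i\}$ has a subspace $U_0$ of codimension $O(m^{1.99})$ on which*

$$\mu m^2\|\alpha\|^2\le\Big\|\sum_i\alpha_i\,u_i\otimes u_i\Big\|^2\le4m^2\|\alpha\|^2. \tag{4}$$

*Proof.* Fix a matrix $G$. In $v_i^\top Gv_i-\operatorname{tr}G$, each Fourier character arises from at most $2m$ entries of $G$. The variance is therefore at most $2m\|G\|_F^2\le2mN\|G\|^2$. Polynomials of degree four in uniform signs satisfy $\|f\|_q\le(q-1)^2\|f\|_2$ for $q\ge2$ [19]. Hence

$$|v_i^\top Gv_i-\operatorname{tr}G|\le m^{-0.4}N\|G\| \tag{5}$$

except with probability $m^{-\omega(1)}$. The same holds for complex $G$. We apply (5) polynomially many times, always with $G$ independent of $v_i$.

Take $G$ to be the projector onto the orthogonal complement of the other $v_j$. Then $v_i$ has squared distance at least $\varepsilon N/4$ from their span. Thus $\Gamma$ is invertible and $\operatorname{tr}(\Gamma/N)^{-1}\le4r/\varepsilon$. Since also $\operatorname{tr}(\Gamma/N)=r$, only $O(m^{1.99})$ eigenvalues of $\Gamma/N$ lie outside $[m^{-0.01},m^{0.01}]$.

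The matrix $W=N^{-1}\sum_iv_iv_i^\top$ has the same nonzero eigenvalues as $\Gamma/N$. Its summands have norm one, and its mean is $\gamma\,\mathrm{Id}$. The matrix Chernoff bound [20] gives $\Pr(\|W\|\ge t)\le N(e/t)^t$ for $t\ge e$. This proves the bound on $\|\Gamma\|$.

Let $\eta=m^{-0.1}$, and let $x$ range over an $\eta$-net of $[m^{-0.01},\varepsilon^2/16]\cup[4,m^{0.01}]$. Put $z=x+\mathrm i\eta$ and

$$g=\frac1N\operatorname{tr}(W-z)^{-1},\qquad q_i=\frac1Nv_i^\top\Big(W-\frac{v_iv_i^\top}N-z\Big)^{-1}v_i .$$

A rank-one perturbation changes the trace of the resolvent by at most $1/\eta$. So (5) gives $|q_i-g|\le2m^{-0.4}/\eta$. The Sherman–Morrison formula gives $N^{-1}v_i^\top(W-z)^{-1}v_i=1-(1+q_i)^{-1}$. Therefore $|1+q_i|^{-1}\le2/\eta$ and

$$1+zg=\gamma-\frac1N\sum_i\frac1{1+q_i}.$$

Multiplying by $1+g$ yields $zg^2+(1+z-\gamma)g+1=O(m^{-0.2})$, and hence

$$(2zg+1+z-\gamma)^2=(1+x-\gamma)^2-4x+O((1+x)\eta).$$

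The quadratic in $x$ on the right has roots $(1\pm\sqrt\gamma)^2\in[\varepsilon^2/16,4]$, so it is nonnegative on our net. Thus $2zg$ lies within $O(\sqrt{(1+x)\eta})$ of a real number of size $O(1+x)$. Dividing by $2z$ gives $\operatorname{Im}g=O(m^{-0.04})$.

At most $2\eta N\operatorname{Im}g$ eigenvalues lie within $\eta$ of $x$. Summing over the $O(m^{0.01}/\eta)$ net points gives $O(m^{1.97})$ eigenvalues. So all but $O(m^{1.99})$ eigenvalues of $\Gamma/N$ lie in $[\varepsilon^2/16,4]$. Restrict $\alpha$ to the span of the corresponding eigenvectors and to $\sum_i\alpha_i=0$. Then (3) gives (4). ∎

The next lemma measures the effect of one additional row.

**Lemma 4.** *Fix base rows that satisfy Lemma 3, and a collection $C$ of rows containing them. Suppose that $h:=h_C(k)\ge m^{2k-\kappa}$. There is a function $\rho:\{\pm1\}^r\to[0,m^{2k-1}]$ such that*

$$h_{C\cup\{w\}}(k)\le h-\rho(w),\qquad \mathbb E_w\,\rho(w)\ge c_0\mu^4m\,h^{1-1/k},$$

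*where $w$ is uniform and $c_0>0$ is an absolute constant.*

*Proof.* **The dual space.** The annihilator of $I(C)_k$ has dimension $h$. It consists of the symmetric tensors $\xi\in(\mathbb R^r)^{\otimes k}$ with

$$\sum_{i,j}(a_ib_ic_jd_j-a_ic_ib_jd_j)\,\xi_{ij\,i_3\dots i_k}=0 \tag{6}$$

for all $a,b,c,d\in C$ and all $i_3,\dots,i_k$. Map $\xi$ to

$$F=\sum_{i_1,\dots,i_k}\xi_{i_1\dots i_k}\,u_{i_1}^{\otimes2}\otimes\dots\otimes u_{i_k}^{\otimes2}.$$

This map is injective. The tensor $F$ is invariant under swaps within pairs and under permutations of pairs. By (6), it is also invariant under swapping slots two and three. Hence $F$ is fully symmetric, and

$$h_C(k)\le\binom{m+2k-1}{2k}. \tag{7}$$

This bound does not use the hypothesis on $h$.

Let $\mathcal K$ be the space of those $F$ that also lie in $U_0^{\otimes k}$. Its dimension $h_0$ satisfies $h\ge h_0\ge h-O(m^{2k-0.01})\ge h/2$. Put $E=(\mathbb R^m)^{\otimes(2k-2)}$, and define linear maps $G_i:\mathcal K\to E$ by

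$$F=\sum_iu_i\otimes u_i\otimes G_iF.$$

Let $\Pi$ be the orthogonal projector onto $\mathcal K$, and let $\sigma$ be its partial trace over the first two slots. Thus $\sigma\succeq0$ acts on $E$ and has trace $h_0$.

Contracting $F\in\mathcal K$ with $y\in E$ gives an element of $U_0$ with coefficients $\langle G_iF,y\rangle$. Apply (4), and sum over an orthonormal basis of $\mathcal K$ or of $E$. This gives

$$\frac{\sigma}{4m^2}\preceq\sum_iG_iG_i^\top\preceq\frac{\sigma}{\mu m^2},\qquad \sum_iG_i^\top G_i\preceq\frac{\mathrm{Id}}{\mu m^2}. \tag{8}$$

**The test.** Define maps $\mathcal K\to\mathbb R^m\otimes E$ by

$$Y=\sum_iw_i\,u_i\otimes G_i,\qquad T=(\mathrm{Id}-\mathrm{sw})Y,$$

where $\mathrm{sw}$ swaps the first two slots. Equation (6) with $a=w$ and base rows $b,c,d$ implies $TF=0$. Adding $w$ therefore lowers the dimension by at least $\rho(w):=\operatorname{rank}T$, and this rank is at most $m^{2k-1}$.

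**Choosing a spectral projector.** Let $\sigma_j$ be the eigenvalues of $\sigma$. View $\Pi/h_0$ as a permutation-invariant state on $k$ pairs of slots. Let $\mathsf S_j$ be the von Neumann entropy of its marginal on $j$ pairs. Strong subadditivity [21] gives $\mathsf S_{j+1}+\mathsf S_{j-1}\le2\mathsf S_j$. Since $\mathsf S_0=0$, we obtain $\mathsf S_k-\mathsf S_{k-1}\le\mathsf S_k/k$, that is,

$$\frac1{h_0}\sum_j\sigma_j\log\sigma_j\le\frac{\log h_0}k. \tag{9}$$

Consider the distribution function $\varphi(t)=h_0^{-1}\sum_{\sigma_j\le t}\sigma_j$, and put $t_1=e^4h_0^{1/k}\le e^4m^2$. Suppose that $\varphi(t)\le(t/t_1)^{1/3}$ for all $t>0$. By stochastic domination, the left side of (9) would be at least $\log t_1-3$, a contradiction. So we can fix $t>0$ such that $\varphi=\varphi(t)$ satisfies

$$\varphi^3>t/t_1. \tag{10}$$

We also have $\varphi\le t\dim E/h_0\le2tm^{\kappa-2}$. Together with (10), this gives $t^2>m^{6-3\kappa}/(8t_1)$. Hence $t\ge m^{1.99}$ and $\varphi\ge m^{-0.01}$.

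Let $P$ project onto the eigenspaces of $\sigma$ with eigenvalue at most $t$, and put $Y'=(\mathrm{Id}\otimes P)Y$. The projector $P$ does not depend on $w$.

**Second moments.** By (8),

$$\mathbb E\|T\|_F^2\le\frac{4h_0}{\mu m},\qquad \mathbb E\langle Y,Y'\rangle=m\sum_i\|PG_i\|_F^2\ge\frac{\varphi h_0}{4m}. \tag{11}$$

The swapped term is

$$\mathbb E\langle\mathrm{sw}\,Y,Y'\rangle=\sum_i\big\langle(u_i^\top\otimes\mathrm{Id})G_i,\ (u_i^\top\otimes\mathrm{Id})PG_i\big\rangle .$$

The map $G_i$ is the restriction of $\delta_i\otimes\mathrm{Id}_E$ to $\mathcal K$, where $\delta_i$ is the $i$-th coefficient functional on $U_0$. By (4), $\sum_i\|\delta_i\|^2\le r/(\mu m^2)\le1/\mu$. Restriction cannot increase a Frobenius norm, so

$$\sum_i\|(u_i^\top\otimes\mathrm{Id})G_i\|_F^2\le\frac{m^{2k-2}}\mu .$$

By (8), $\sum_i\|(u_i^\top\otimes\mathrm{Id})PG_i\|_F^2\le h_0/(\mu m)$. Cauchy–Schwarz bounds the swapped term by $\mu^{-1}\sqrt{m^{2k-3}h_0}=o(\varphi h_0/m)$. Therefore

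$$\mathbb E\langle T,Y'\rangle\ge\frac{\varphi h_0}{5m}. \tag{12}$$

**The fourth moment.** Write $Y'=\sum_iw_iB_i$ with $B_i=u_i\otimes PG_i$. For the Schatten $4$-norm, the noncommutative Khintchine inequality states

$$\mathbb E\|Y'\|_4^4\le\frac32\Big(\Big\|\sum_iB_i^\top B_i\Big\|_F^2+\Big\|\sum_iB_iB_i^\top\Big\|_F^2\Big).$$

It follows by expanding the fourth power of the symmetric dilation and using $\operatorname{tr}(VV'VV')\le\operatorname{tr}(V^2V'^2)$ for symmetric $V,V'$.

By (8), the first sum has norm at most $1/(\mu m)$ and trace at most $\varphi h_0/(\mu m)$. Its squared Frobenius norm is at most $\varphi h_0/(\mu^2m^2)$.

For the second sum, put $H_i=PG_iG_i^\top P$. By (8), $\sum_iH_i\preceq P\sigma P/(\mu m^2)$ and $\|H_i\|\le1/(\mu m^2)$. Using (3),

$$\begin{aligned}\Big\|\sum_iB_iB_i^\top\Big\|_F^2&=\sum_{i,j}(m+2\Gamma_{ij})\operatorname{tr}(H_iH_j)\\&\le m\Big\|\sum_iH_i\Big\|_F^2+2\|\Gamma\|\sum_i\|H_i\|_F^2\le\frac{(mt+2\|\Gamma\|)\,\varphi h_0}{\mu^2m^4}.\end{aligned}$$

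Since $mt\ge m^{2.99}$ and $\|\Gamma\|\le N\log N$, we get

$$\mathbb E\|Y'\|_4^4\le\frac{2t\varphi h_0}{\mu^2m^3}. \tag{13}$$

**The rank.** Hölder's inequality for singular values gives $\langle T,Y'\rangle\le\rho(w)^{1/4}\|T\|_F\|Y'\|_4$. Take expectations, apply Hölder's inequality again, and insert (10)–(13):

$$\mathbb E\rho\ge\frac{(\mathbb E\langle T,Y'\rangle)^4}{(\mathbb E\|T\|_F^2)^2\,\mathbb E\|Y'\|_4^4}\ge\frac{\mu^4m\,h_0\,\varphi^3}{20000\,t}\ge\frac{\mu^4m\,h^{1-1/k}}{40000\,e^4}.\qquad∎$$

We now show that a few well-chosen real rows suffice to control all degrees.

**Lemma 5.** *Let $I\subseteq\mathbb R[\alpha]$ be a homogeneous ideal with $\dim(\mathbb R[\alpha]/I)_k\le h$, where $h\ge1$. There are linear forms $\lambda_1,\dots,\lambda_{2k}$ and four lists $C_1,\dots,C_4$ of $O(h^{1/(2k)}\log(r+1))$ vectors in $\mathbb R^r$ such that*

$$I+(\lambda_1,\dots,\lambda_{2k})+\big(M_{abcd}:(a,b,c,d)\in C_1\times C_2\times C_3\times C_4\big)$$

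*contains all forms of degree $2k$.*

*Proof.* Assume first that $I$ is a monomial ideal. For a set $B$, write $\alpha^B=\prod_{i\in B}\alpha_i$. Let $\mathcal F$ be the family of $k$-subsets $B\subseteq[r]$ with $\alpha^B\notin I$. Then $|\mathcal F|\le h$.

**An ordering.** Suppose that in a nonempty family of $k$-sets, every $(k-1)$-subset of a member lies in at least $t'$ members. Then the family has at least $t'^k/k!$ members. This follows by induction on $k$, applied to the links of its at least $t'$ vertices.

Put $t=kh^{1/k}$. By the preceding bound, every nonempty subfamily of $\mathcal F$ has a member $B$ and a *pivot* $i\in B$ such that $B\setminus\{i\}$ lies in at most $t$ of its members. Remove such members one at a time. This orders $\mathcal F$ so that each $B\setminus\{i\}$ lies in at most $t$ later members. Place all $k$-sets outside $\mathcal F$ at the start of the order.

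**One-hot rows.** Let $q=\lceil\sqrt{2(t+2k)}\rceil$. Assign each index in $[r]$ independently to a uniform cell of two $q\times q$ grids. Let $B_1,B_2\in\mathcal F$ be disjoint, with pivots $i_1,i_2$. We say that the assignment *separates* them if, for $\nu=1,2$:

- the pivot $i_\nu$ lies in grid $\nu$;
- its cell contains no other element of $B_1\cup B_2$;
- its cell contains no $j$ for which $(B_\nu\setminus\{i_\nu\})\cup\{j\}$ comes after $B_\nu$.

This has probability at least $\frac14(1-(t+2k)/q^2)\ge\frac18$. By a union bound, some collection of $\lceil16k\log(r+1)\rceil$ assignments separates every such pair.

For each assignment, put the indicator vectors of the rows of the first grid into $C_1$, and those of its columns into $C_2$. Form $C_3$ and $C_4$ from the second grid in the same way. For $a,b,c,d$ from one assignment, $a$ and $c$ have disjoint supports, so $X_{ac}=0$. Hence $M_{abcd}$ is the product of the sums of the variables in two cells, one from each grid.

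We claim that $I$ and these products generate $\alpha^{B_1}\alpha^{B_2}$ for all disjoint $k$-sets $B_1,B_2$. We use induction on the sum of their positions in the order. The claim is clear if either set is outside $\mathcal F$. Otherwise, take a separating assignment. Multiply the product for the two pivot cells by $\alpha^{B_1\setminus\{i_1\}}\alpha^{B_2\setminus\{i_2\}}$. The result is $\alpha^{B_1}\alpha^{B_2}$ plus terms for disjoint pairs with a smaller sum of positions. This proves the claim, so we obtain all squarefree monomials of degree $2k$.

**The linear forms.** Put $\lambda_j=\sum_ii^{j-1}\alpha_i$. Consider a monomial of degree $2k$ with a repeated variable $\alpha_i$. Its support has fewer than $2k$ elements. By polynomial interpolation, $\alpha_i$ is congruent modulo the $\lambda_j$ to a combination of variables outside this support. Substituting for one copy of $\alpha_i$ gives monomials with larger support. Repeating this reduces every monomial to a combination of squarefree ones. This proves the lemma for monomial ideals.

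**General ideals.** Choose weights $\omega_i$ that give distinct total weights to the monomials of degree $k$. Take a basis of $I_k$ with distinct monomials of highest weight. These monomials generate a monomial ideal with the same dimension in degree $k$. Apply the construction above to this ideal.

Under the substitution $\alpha_i\mapsto z^{\omega_i}\alpha_i$, the basis converges to these monomials as $z\to\infty$, after rescaling each element. Spanning all forms of degree $2k$ is an open condition. It therefore holds for the substituted ideal at some finite $z$, with the same products and linear forms.

Now undo the substitution. The $\lambda_j$ remain linear forms. Each product $X_{ab}X_{cd}$ becomes $X_{a'b}X_{c'd}$, where $a'_i=z^{-\omega_i}a_i$ and $c'_i=z^{-\omega_i}c_i$. The supports of $a'$ and $c'$ are still disjoint, so this product is $M_{a'bc'd}$. ∎

The last lemma lets us replace the chosen rows by random signs.

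**Lemma 6.** *Let $Q(y_1,\dots,y_4)$ be a real matrix that is linear in each of four vector arguments. For independent uniform sign vectors, its expected rank is at least $1/16$ of its maximal rank over real arguments.*

*Proof.* Consider first a single argument, with maximal rank $g$. Some $g\times g$ minor is a nonzero polynomial of degree at most $g$. At a point where the rank is $g'$, this minor vanishes to order at least $g-g'$. The multiplicity Schwartz–Zippel lemma [22] says that a nonzero polynomial of degree at most $g$ has average multiplicity at most $g/|\Omega|$ on a grid $\Omega^\ell$. With $\Omega=\{\pm1\}$, the expected rank is at least $g/2$. For four arguments, start from a maximizer and replace one argument at a time. ∎

*Proof of Theorem 1.* Condition on base rows that satisfy Lemma 3. Property 1 follows because $\Gamma$ is invertible. Choose

$$k=\big\lceil40/(c_0\mu^4\varepsilon)\big\rceil=O(\varepsilon^{-9}).$$

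**Reducing degree $k$.** Reveal $L=\lfloor\varepsilon n/8\rfloor$ further rows $w_1,\dots,w_L$. Let $\beta_j$ be the value of $h_C(k)$ after $j$ of them. By (7) and $(2k)!\ge(2k/e)^{2k}$, we have $\beta_0^{1/k}\le2m^2/k^2$.

While $\beta_{j-1}\ge m^{2k-\kappa}$, take $\rho$ from Lemma 4 for the current rows, and put

$$\Delta_j=\frac{\rho(w_j)\,\beta_{j-1}^{1/k-1}}k\le\beta_{j-1}^{1/k}-\beta_j^{1/k}.$$

The inequality follows from concavity. Once $\beta_{j-1}<m^{2k-\kappa}$, put $\Delta_j=c_0\mu^4m/k$. In both cases $0\le\Delta_j\le m^{1+\kappa}$, and the conditional mean of $\Delta_j$ is at least $c_0\mu^4m/k$. By Azuma's inequality, with probability $1-o(1)$,

$$\sum_{j\le L}\Delta_j\ge\frac{c_0\mu^4mL}{2k}>\frac{2m^2}{k^2}.$$

If $\beta_L\ge m^{2k-\kappa}$, the sum would be at most $\beta_0^{1/k}$ by telescoping. Hence $\beta_L<m^{2k-\kappa}$.

**Controlling all degrees.** Apply Lemma 5 to the current ideal, and fix the forms $\lambda=(\lambda_1,\dots,\lambda_{2k})$. Pad the four lists to a common length $\ell=O(n^{1-\kappa/(2k)}\log n)$.

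Reveal further rows in rounds, with four lists of $\ell$ rows in each round. At the start of a round, let $C$ be the rows seen so far, and put

$$V=\big(\mathbb R[\alpha]/(I(C)+(\lambda))\big)_{2k}.$$

Multiply each new minor $M_{abcd}$, with one row from each list, by each monomial of degree $2k-2$. The images in $V$ are the columns of a matrix that is linear in each list. Since $I(C)$ contains the ideal to which we applied Lemma 5, this matrix has maximal rank $\dim V$. By Lemma 6, the round multiplies the expected dimension of $V$ by at most $15/16$.

Initially $\dim V\le n^{4k}$. After $\lceil16(4k+1)\log n\rceil$ rounds, $V=0$ with probability at least $1-1/n$. These rounds use $o(n)$ rows.

When $V=0$, the monomials of degree less than $2k$ generate $\mathbb R[\alpha]/I(C)$ as a module over $\mathbb R[\lambda]$. Thus

$$h_C(j)\le(r+1)^{2k}(j+1)^{2k}\qquad\text{for all }j.$$

This implies property 2.

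**Excluding other sign vectors.** Call $\alpha\in\mathbb R^r$ a *candidate* if $\sum_i\alpha_is_is_i^\top$, restricted to the revealed coordinates, is a sign outer product. By Lemma 2 and the invertibility of $\Gamma$, there are $n^{O(k)}$ candidates. Each has $\sum_i\alpha_i=1$.

Suppose that a candidate has two nonzero entries $\alpha_i,\alpha_j$. Then $M_{abcd}(\alpha)$ is a nonzero multilinear function of $(a,b,c,d)$, as the choice $a=b=e_i$, $c=d=e_j$ shows. By Lemma 6, four fresh rows make it nonzero with probability at least $1/16$.

At least $(\varepsilon/8-o(1))n$ rows remain. Splitting them into quadruples excludes all such candidates, except with probability $n^{O(k)}e^{-\Omega(n)}$. Only the candidates $\alpha=e_i$ survive, which is property 3. The algorithmic statement follows from Lemma 2. ∎

### A.3 Proof of Theorem 2

Suppose first that the $s_i$ are linearly independent. Then their outer products are independent, and the rows of $S$ span $\mathbb R^r$. By multilinearity, the ideal of minors contains $M_{e_ie_ie_je_j}=\alpha_i\alpha_j$ for all $i\ne j$. Hence $h_S(j)\le r$, and every rank-one matrix in $U$ is a multiple of some $s_is_i^\top$. This gives properties 1–3 with $k=1$.

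(a) Almost every $\tau$ is linearly independent over $\mathbb Q$. By (2), every rational subspace that contains $A$ then contains $U$. The outer products of any other decomposition span such a subspace. If there are at most $r$ of them, property 1 shows that they form a basis of $U$. Property 3 identifies them with the $s_is_i^\top$, and independence identifies the weights.

(b) Compute $U$ by Lemma 1, and list the components by Lemma 2. Choose $r$ matrix entries on which the outer products are independent, and solve for the weights. The coefficient matrix is an invertible sign matrix, so its inverse has entries of size at most $(r-1)!$. With $K$ as in Lemma 1, the error in each weight is at most $r!/K\le2^{-n^4}$. ∎
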